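# MINIMAX ESTIMATION OF COUNTERFACTUAL QUANTITIES IN CROSS-WORLD FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-world factor models identify the joint distribution of potential outcomes by deconvolving their marginal distributions. We ask which counterfactual queries inherit the instability of deconvolution, and by how much. To every factor-sharing pattern and every vector of linear contrasts of the potential outcomes, we attach a combinatorial *depth* $k\in\{0,1,2,\dots,\infty\}$. For bounded factors with bounded densities, depth zero means non-identification, and finite depth $k\ge1$ means that the joint distribution function of the contrasts has minimax rate exactly $(\log n)^{-k}$. Infinite depth gives the parametric rate, exactly in Wasserstein distance and up to a logarithm for probabilities. Every depth occurs, and one estimator attains all the upper bounds. We also characterize all bounded queries that are identified without nonvanishing characteristic functions. As a special case, when a treatment effect is independent of the baseline, $\mathbb P(Y_1>Y_0)$ has minimax rate $1/\log n$, whereas $\mathbb P(Y_1>2Y_0)$ can be estimated at rate $n^{-1/2}\log n$.

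## 1 INTRODUCTION

Many causal questions concern several potential outcomes of the same unit. For a treatment with $K$ levels, they take the form

$$\mathbb E[g(Y_0,\dots,Y_{K-1})].\tag{1}$$

Examples are the probability of benefit $\mathbb P(Y_1>Y_0)$, the probability of necessity and sufficiency (PNS) $\mathbb P(Y_0<y\le Y_1)$, and the probability that level $r$ is best (PoB), $\mathbb P(Y_r>\max_{x\ne r}Y_x)$. An experiment reveals only the marginal distributions, so such quantities must be bounded or identified under further assumptions (Heckman et al., 1997; Kawakami & Tian, 2026).

One such assumption makes the treatment effect independent of the baseline (Heckman et al., 1997; Post & Van Den Heuvel, 2025). Anonymous (2026) extends it to *cross-world factor models*. With treatment-invariant loadings, these can be written as

$$\boldsymbol Y=\boldsymbol\mu+M\boldsymbol U,\qquad M\in\{0,1\}^{K\times J},\tag{2}$$

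where the sharing pattern $M$ is specified and the factors $U_j$ are independent. That paper identifies the joint distribution when $M$ has full column rank and the marginal characteristic functions have no zeros. Its formula divides by those functions. Citing possible instability, it turns to a parametric likelihood for estimation.

The instability of a single deconvolution is well understood. Minimax rates are known when the characteristic function of the error has prescribed decay, both for known errors (Carroll & Hall, 1988; Fan, 1991) and for separately sampled errors (Neumann, 1997; Johannes, 2009). The closest result for distribution functions is that of Dattner et al. (2016). Analytic continuation can replace the nonvanishing assumption (Meister, 2007; Gassiat et al., 2022), and Prokhorov & Ushakov (2002) study the stability of convolution roots.

These works recover a latent distribution. A counterfactual query instead takes the factors apart and then recombines them, and the second step may undo the instability of the first. We determine exactly when it does. We assume no smoothness and no lower bound on any characteristic function, and we allow every $M$, including $J>K$. We know of no earlier classification of this kind.

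Our contributions are:

- We define the depth of a vector of contrasts through integer and real linear relations among the rows of $M$, and compute it for the standard queries.
- We characterize the bounded queries (1) that are identified without the nonvanishing assumption. No other bounded query has a uniformly consistent estimator, even under that assumption.
- We prove that, for bounded factors with bounded densities, the depth determines the minimax rate. The bounds match up to constants, except for one logarithmic factor for probabilities at infinite depth.
- We give an explicit bandwidth-free estimator for stable contrasts, with a distribution-free error bound and a normal limit.

## 2 ILLUSTRATIVE EXAMPLES WITH THREE TREATMENT LEVELS

We use the three patterns of Anonymous (2026) and omit intercepts. Write $\varphi_x$ and $\psi_j$ for the characteristic functions of $Y_x$ and $U_j$.

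**Example 1** (Separate factors). Let $\boldsymbol Y=(U_0,U_1,U_2)$. No deconvolution is needed.

**Example 2** (Shared baseline). Let $\boldsymbol Y=(U_0,\,U_0+U_1,\,U_0+U_2)$. The effect $Y_1-Y_0$ has characteristic function $\varphi_1/\varphi_0$. At a frequency where $\varphi_0$ is tiny, this ratio may be of order one while the data say nothing about it. In contrast, $Y_1-2Y_0=U_1-U_0$ has characteristic function $\varphi_1\overline{\varphi_0}/\varphi_0$. It has the same denominator, but it is small whenever the denominator is small.

**Example 3** (Overlapping factors). Let $\boldsymbol Y=(U_0,\,U_0+U_1,\,U_1+U_2)$. Where $\psi_0$ is tiny, the data reveal $\psi_1\psi_2$ but not how this product splits between the two factors.

All three models are identified. Table 1 shows that their joint distribution functions nevertheless have three different rates.

**Table 1:** Minimax rates from Theorem 2. A star means "up to a factor $\log n$".

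| Query | Example 1 | Example 2 | Example 3 |
|---|---|---|---|
| Joint distribution function | $n^{-1/2}$ * | $(\log n)^{-2}$ | $(\log n)^{-1}$ |
| $\mathbb P(Y_1>Y_0)$, and each PoB | $n^{-1/2}$ * | $(\log n)^{-1}$ | $(\log n)^{-1}$ |
| PNS | $n^{-1/2}$ * | $(\log n)^{-2}$ | $(\log n)^{-2}$ |
| $\mathbb P(Y_1>2Y_0)$ | $n^{-1/2}$ * | $n^{-1/2}$ * | $n^{-1/2}$ * |

## 3 CROSS-WORLD FACTOR MODELS AND THE DEPTH OF A QUERY

We work in one covariate stratum. The rows $\boldsymbol m_x$ of $M$ are distinct and nonzero, and $S_x$ is the set of factors that enter $Y_x$. The intercept $\boldsymbol\mu\in\mathbb R^K$ and the factor distributions are unknown.

**Assumption 1** (Independence). *The factors are mutually independent and have densities.*

**Assumption 2** (Nonvanishing). *No $\varphi_x$ has a real zero.*

Assumption 1 holds throughout. Assumption 2 is imposed only where stated.

**Stable sign vectors** For a set $T$ of factors, let $\mathbf 1_T$ be its indicator vector and let

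$$R(T):=\{x: S_x\subseteq T\}$$

be the set of levels that involve no other factor. Let $\mathcal L_{\mathbb Z}(T)$ and $\mathcal L_{\mathbb R}(T)$ be the integer span and the real span of $\{\boldsymbol m_x:x\in R(T)\}$.

**Definition 1** (Stability). *A vector $\boldsymbol\sigma\in\{0,\pm1\}^J$ with support $T$ is* stable *if $\boldsymbol\sigma\in\mathcal L_{\mathbb Z}(T)$ and $\mathbf 1_T\in\mathcal L_{\mathbb R}(T)$. The* stable set *$\Sigma$ consists of all $\boldsymbol\xi\in\mathbb R^J$ such that $(\operatorname{sgn}(\xi_j)\mathbb I\{|\xi_j|=r\})_j$ is stable for every $r>0$.*

A signed sum of stable vectors with disjoint supports is stable. Hence $\Sigma$ is the union of the spans of all such families, and in particular a finite union of subspaces.

**Depth** Consider contrasts $\boldsymbol Z=C\boldsymbol Y$, where $C\in\mathbb R^{d\times K}$ and $H:=CM$ has no zero row. Let $H_j$ be the $j$th column of $H$. A *class* is a maximal set of factors with the same nonzero column.

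For nonempty $I\subseteq[d]:=\{1,\dots,d\}$, let $H_{I,j}$ be the restriction of $H_j$ to the rows in $I$. An *$I$-block* is a maximal set $T$ of factors whose restricted columns are nonzero and equal up to sign. Writing $H_{I,j}=\sigma_j\boldsymbol v_T$ for $j\in T$ defines its sign vector $\boldsymbol\sigma_T$, which is supported on $T$ and unique up to an overall sign. Every block is a union of classes.

**Definition 2** (Depth). *A nonempty $I\subseteq[d]$ is* visible *if every $I$-block $T$ satisfies*

*(a) $\boldsymbol\sigma_T\in\mathcal L_{\mathbb Z}(T)$, and*

*(b) $\mathbf 1_A\in\mathcal L_{\mathbb R}(T)$ for every class $A\subseteq T$.*

*The empty set is visible if $\mathbf 1_A$ lies in the row space of $M$ for every class $A$. The* depth *of $\boldsymbol Z$ is the least size of a set that is not visible, or $\infty$ if there is none.*

Integrality matters in (a). If $\boldsymbol Y=(U_0+U_1,\,U_1+U_2,\,U_0+U_2)$, then the average of the three potential outcomes has depth one. Its sign vector $(1,1,1)$ is a real combination of the rows, but not an integer one.

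Invertible patterns are the saturated and identified case of Anonymous (2026).

**Proposition 1** (Saturated models). *Let $M$ be invertible.*

*(i): $Y_x-Y_{x'}$ has depth one if $S_x\cap S_{x'}\neq\emptyset$, and infinite depth otherwise.*

*(ii): $(Y_x-Y_r)_{x\ne r}$ has depth one if level $r$ shares a factor with another level.*

*(iii): $\boldsymbol Y$ has infinite depth if $M$ is a permutation matrix. Otherwise its depth is two if $|R(S_x)|=|S_x|$ for all $x$, and one if not.*

**Proposition 2** (General patterns). *(i): Let $K\ge2$, and let the columns of $M$ be distinct and nonzero. The following are equivalent: $\boldsymbol Y$ has infinite depth; $(Y_x-Y_r)_{x\ne r}$ has infinite depth; every $Y_x-Y_{x'}$ has infinite depth; every factor $j$ has a level with $S_x=\{j\}$.*

*(ii): Every positive integer is the depth of some $\boldsymbol Z$ under some $M$ of full column rank.*

## 4 IDENTIFICATION WITHOUT NONVANISHING CHARACTERISTIC FUNCTIONS

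We first treat arbitrary bounded queries and unrestricted factor densities. The *spectrum* $\operatorname{sp}(G)$ of a bounded function $G$ is the support of its distributional Fourier transform.

**Theorem 1** (Identification). *Fix $\boldsymbol\mu$ and a bounded measurable $g:\mathbb R^K\to\mathbb R$, and put $G(\boldsymbol u):=g(\boldsymbol\mu+M\boldsymbol u)$.*

*(i): Suppose $\operatorname{sp}(G)\subseteq\Sigma$. Then two models with the same marginals, one of which has intercept $\boldsymbol\mu$, have the same value of $\mathbb E[g(\boldsymbol Y)]$.*

*(ii): Suppose $\operatorname{sp}(G)\not\subseteq\Sigma$. Then there are two models with intercept $\boldsymbol\mu$, the same marginals, and different values of $\mathbb E[g(\boldsymbol Y)]$. Moreover, no estimator of $\mathbb E[g(\boldsymbol Y)]$ from samples of the marginals is uniformly consistent over the models satisfying Assumptions 1 and 2.*

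For example, let $g(\boldsymbol Y)=\mathbb I\{\boldsymbol Z\le\boldsymbol y\}$, where $H$ has independent rows. The Fourier transform of an orthant is nonzero off the coordinate hyperplanes, so $\operatorname{sp}(G)$ is the row space of $H$. By Lemma 1 in the appendix, case (i) applies exactly when $\boldsymbol Z$ has infinite depth.

## 5 MINIMAX ESTIMATION OF COUNTERFACTUAL QUERIES

We observe $n\ge2$ i.i.d. copies of each $Y_x$, independently across levels. Fix $\Lambda\ge3$. Let $\mathcal P$ be the set of models (2) whose factor densities are supported in $[-1,1]$ and bounded by $\Lambda$.

For laws on $\mathbb R^d$, let $d_\infty$ be the uniform distance between distribution functions and $W_1$ the Wasserstein distance. Define

$$\mathcal R_\infty:=\inf_{\widehat Q}\sup_{P\in\mathcal P}\mathbb E\,d_\infty(\widehat Q,P_{\boldsymbol Z}),\qquad \mathcal R_W:=\inf_{\widehat Q}\sup_{P\in\mathcal P}\mathbb E\,W_1(\widehat Q,P_{\boldsymbol Z}).$$

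The constants in $\lesssim$ and $\asymp$ depend only on $M$, $C$, and $\Lambda$.

**A minimum-distance estimator** For two collections of marginals with distribution functions $F_x$ and $F_x'$, put

$$\rho_n:=\sum_x\Big\{\|F_x-F'_x\|_{L^2}+\frac1{\log n}\int_{-n}^n|\varphi_x(t)-\varphi'_x(t)|\frac{dt}{|t|}\Big\}.\tag{3}$$

Let $\widehat P\in\mathcal P$ minimize the distance (3) to the empirical marginals, up to $1/n$. For measurability, take the first such element of a fixed countable $\rho_n$-dense subset of $\mathcal P$. This estimator does not depend on $C$.

**Theorem 2** (Depth determines the rate). *Let $\boldsymbol Z$ have depth $k$. The following hold for all large $n$.*

*(i): If $k=0$, the law of $\boldsymbol Z$ is not identified in $\mathcal P$, and $\mathcal R_\infty\asymp\mathcal R_W\asymp1$.*

*(ii): If $1\le k<\infty$, then*

$$\mathcal R_\infty\asymp(\log n)^{-k},\qquad\mathcal R_W\asymp(\log n)^{-1}.$$

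*(iii): If $k=\infty$, then*

$$n^{-1/2}\lesssim\mathcal R_\infty\lesssim n^{-1/2}\log n,\qquad\mathcal R_W\asymp n^{-1/2}.$$

*The law of $\boldsymbol Z$ under $\widehat P$ attains all the upper bounds. The lower bounds remain true if Assumption 2 is added. If $C$ has full row rank, the bounds on $\mathcal R_\infty$ also hold for the minimax absolute error in estimating the single number $\mathbb P(\boldsymbol Z\le\boldsymbol y)$, for any fixed $\boldsymbol y$.*

The last statement covers the probability of benefit, PNS, PoB, and the probability of any ranking. Theorem 2 also leaves no room for intermediate polynomial rates. For example, a target that can be estimated at rate $n^{-0.01}$ over $\mathcal P$ can be estimated at essentially the parametric rate.

**An explicit estimator for stable contrasts** Let $\boldsymbol\sigma\ne\mathbf 0$ be stable with support $T$. Choose real $a_x$ and integer $b_x$ such that

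$$\mathbf 1_T=\sum_{x\in R(T)}a_x\boldsymbol m_x,\qquad\boldsymbol\sigma=\sum_{x\in R(T)}b_x\boldsymbol m_x.$$

If $T=S_x$ for some $x$, use only that row in the first sum. Put $D:=\sum_xb_xY_x$, which equals $\boldsymbol\sigma^\top\boldsymbol U$ plus a constant, and put $\kappa_x:=\max(1,|a_x|,|b_x|)$. With $x$ ranging over $R(T)$, define

$$\Phi(\boldsymbol z):=\min\Big\{\prod_x|z_x|^{a_x},\ \min_x|z_x|\Big\}\prod_x\Big(\frac{z_x}{|z_x|}\Big)^{b_x},\tag{4}$$

and set $\Phi(\boldsymbol z):=0$ if some $z_x=0$. Let $\widehat{\boldsymbol\varphi}$ be the vector of empirical characteristic functions.

**Theorem 3** (Distribution-free estimation and asymptotic normality). *Let $f(y)=\int e^{\mathrm ity}\lambda(dt)$ be real-valued, where $\lambda$ is a complex measure of finite total variation $\|\lambda\|$. Put $\widehat\tau:=\operatorname{Re}\int\Phi(\widehat{\boldsymbol\varphi}(t))\lambda(dt)$. Under Assumption 1 alone,*

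$$\big(\mathbb E|\widehat\tau-\mathbb Ef(D)|^2\big)^{1/2}\le\frac{6\|\lambda\|\sum_{x\in R(T)}\kappa_x}{\sqrt n}.$$

*If Assumption 2 also holds, then $\sqrt n(\widehat\tau-\mathbb Ef(D))$ converges to a centered, possibly degenerate, normal law.*

No moment or decay condition is needed. In Example 2, the theorem applies to $Y_1-2Y_0$ and to $Y_1+Y_2-Y_0$. The characteristic function of the latter, $\varphi_1\varphi_2/\varphi_0$, has the form used by Bonhomme & Sauder (2011) for difference-in-differences.

## 6 APPLICATION TO A RECOMMENDATION DESIGN

**Setting** Anonymous (2026) applies Example 3 to a randomized video experiment, associating $U_0,U_1,U_2$ with content tags 39, 43, and 20. We examine the design and do not reanalyze the data.

**Results** All three PoB values have depth one by Proposition 1. They have no uniformly consistent estimator under Assumptions 1 and 2, and their minimax rate over $\mathcal P$ is $1/\log n$. These worst-case statements do not contradict the parametric fit in that paper. They show that a uniform guarantee of parametric precision cannot come from the identification assumptions.

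**Choice of additional levels** Suppose the factor model extends to other tag sets. Adding videos tagged $\{39,20\}$ gives $Y_2-Y_1$ infinite depth, although $U_2$ still never acts alone. By Proposition 2, PoB has infinite depth if and only if the design also includes videos tagged only 43 and videos tagged only 20.

## 7 CONCLUSION

Identification in a cross-world factor model uses all treatment levels. Stable estimation of a sum of factors can use only the levels that involve no other factor, and it requires an integer relation among them. The depth measures the failure of this condition and equals the exponent of the minimax rate.

We have not determined whether the logarithm in Theorem 2(iii) is ever necessary, nor how to compute $\widehat P$ efficiently.

## APPENDIX

## A AUXILIARY RESULTS

For a measure or density $\nu$, write $\mathcal F\nu(t):=\int e^{\mathrm itu}\nu(du)$. Primes refer to a second model. We use four classical facts.

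- **Remez inequality** (Borwein & Erdélyi, 1995, §5.1). If a polynomial of degree at most $N$ is bounded by $\eta$ on a measurable subset of an interval having at least half its length, then it is bounded by $8^N\eta$ on the interval.
- **Smoothing inequality** (Feller, 1971, XVI.3). If one of two laws on $\mathbb R$ has density at most $\Lambda$, and their characteristic functions are $\phi,\phi'$, then $d_\infty\le\pi^{-1}\int_{-s}^s|\phi-\phi'|\,|t|^{-1}dt+24\Lambda/(\pi s)$ for all $s>0$.
- **Spectral synthesis** (Rudin, 1962, Chapter 7). Let $G\in L^\infty(\mathbb R^J)$ and $p\in L^1(\mathbb R^J)$ be real. If $\int G(\cdot+\boldsymbol s)p=0$ for all $\boldsymbol s$, then $\mathcal Fp=0$ on $\operatorname{sp}(G)$. If $\mathcal Fp$ vanishes on a finite union of subspaces containing $\operatorname{sp}(G)$, then $\int Gp=0$. The second statement holds because finite unions of closed subgroups are C-sets (§7.5 there).
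- **Le Cam's bound** (Tsybakov, 2009, Chapter 2). If two models have targets at distance $\eta$ and data laws within total variation distance $1/2$, then the minimax risk is at least $\eta/8$.

**Lemma 1.** *(i): The following are equivalent: the depth $k$ is infinite; every $[d]$-block has a stable sign vector; the row space of $H$ lies in $\Sigma$.*

*(ii): If $I$ is not visible, then it contains $k$ linearly independent rows of $H$.*

*Proof.* (i) If $\emptyset\ne I'\subseteq I$, then each $I'$-block is a disjoint union of $I$-blocks, and its sign vector is a signed sum of theirs. Also, every class lies in a $[d]$-block. Hence $k=\infty$ if and only if $[d]$ is visible.

The classes in a $[d]$-block $T$ have as indicators the nonzero vectors among $(\mathbf 1_T\pm\boldsymbol\sigma_T)/2$. Thus (a) and (b) together say that $\boldsymbol\sigma_T$ is stable. The row space of $H$ lies in the span of these disjointly supported vectors, so it lies in $\Sigma$ if they are stable. Conversely, for $\boldsymbol\omega$ outside finitely many hyperplanes, the nonzero level sets of $j\mapsto|\boldsymbol\omega^\top H_j|$ are exactly the $[d]$-blocks. Then $H^\top\boldsymbol\omega\in\Sigma$ makes every $\boldsymbol\sigma_T$ stable.

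(ii) The case $I=\emptyset$ is trivial. Otherwise let $I'\subseteq I$ index a basis of the rows in $I$. The $I'$-blocks and $I$-blocks coincide, with the same signs. Thus $I'$ is not visible, and $|I'|\ge k$. □

**Lemma 2** (Lipschitz reconstruction). *In the setting of (4), let $\phi$ be the characteristic function of $D$. For every $t$ and every complex vector $\boldsymbol z$,*

$$|\Phi(\boldsymbol z)-\phi(t)|\le6\Delta,\qquad\Delta:=\sum_{x\in R(T)}\kappa_x|z_x-\varphi_x(t)|.$$

*In particular, $\phi=\Phi(\boldsymbol\varphi)$.*

*Proof.* Suppress $t$. Put $r:=|\phi|=\prod_{j\in T}|\psi_j|$ and $u:=\min_{x\in R(T)}|\varphi_x|$. Since $S_x\subseteq T$ and $|\psi_j|\le1$, we have $r\le u$.

If $u\le2\Delta$, then $|\phi|\le2\Delta$ and $|\Phi(\boldsymbol z)|\le\min_x|z_x|\le3\Delta$, which suffices.

Let $u>2\Delta$. Each $j\in T$ lies in some $S_x\subseteq T$, so $\psi_j\ne0$. The choice of $a_x$ and $b_x$ then gives

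$$r=\prod_x|\varphi_x|^{a_x},\qquad\phi/r=\prod_x(\varphi_x/|\varphi_x|)^{b_x}.$$

Since $|z_x/\varphi_x-1|<1/2$, the principal logarithms $\ell_x:=\log(z_x/\varphi_x)$ satisfy $\sum_x\kappa_x|\ell_x|\le\eta:=2\Delta/u<1$. Therefore

$$\Big|\prod_x|z_x|^{a_x}-r\Big|\le r(e^\eta-1)\le4\Delta.$$

Also $\min_x|z_x|\ge r-\Delta$, so $\big||\Phi(\boldsymbol z)|-r\big|\le4\Delta$. The arguments of $\Phi(\boldsymbol z)$ and $\phi$ differ by at most $\eta$, which adds at most $r\eta\le2\Delta$. □

The next lemma is the main step toward the exact exponent. It recovers the joint characteristic function at polynomially large frequencies in a visible set of coordinates and logarithmically large frequencies in the others.

**Lemma 3** (Stability near visible directions). *Suppose that $\emptyset$ and $I$ are visible. There are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and two models in $\mathcal P$ satisfy $\max_xW_1(Y_x,Y'_x)\le\varepsilon$, then*

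$$\big|\mathbb Ee^{\mathrm i\boldsymbol\omega^\top\boldsymbol Z}-\mathbb Ee^{\mathrm i\boldsymbol\omega^\top\boldsymbol Z'}\big|\le\varepsilon^c\tag{5}$$

*whenever $|\omega_i|\le\varepsilon^{-c}$ for $i\in I$ and $|\omega_i|\le c\log(1/\varepsilon)$ for $i\notin I$.*

*Proof.* Suppose not. For each integer $l\ge1$, choose a counterexample with $c=1/l$ and $\varepsilon=e^{-L_l}$, where $L_l\ge l$. The models and $\boldsymbol\omega$ now depend on $l$.

Fix a nonprincipal ultrafilter on the positive integers. We say that a statement holds for *most* $l$ if it holds on a member of the ultrafilter. Call a sequence *negligible* if, for some $\alpha>0$, its modulus is at most $e^{-\alpha L_l}$ for most $l$. The left side of (5) exceeds $e^{-L_l/l}$, so it is not negligible. We derive a contradiction by showing that it is.

*Centering.* Center the factors, so that they lie in $[-2,2]$ and $\boldsymbol\mu=\mathbb E\boldsymbol Y$. Then $|\mu_x-\mu'_x|\le\varepsilon$, so the intercepts contribute negligibly to (5). Moreover,

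$$\Big|\prod_{j\in S_x}\psi_j(t)-\prod_{j\in S_x}\psi'_j(t)\Big|\le2\varepsilon|t|.\tag{6}$$

It remains to compare $\prod_j\psi_j(\boldsymbol\omega^\top H_j)$ with its primed version. All terms have modulus at most one. It therefore suffices to compare the products over each $I$-block, and over each class that lies in no $I$-block.

*An integral domain.* Let $\mathcal A$ be the $\mathbb C$-algebra of sequences $(\mathcal F\nu_l)_l$, where the complex measures $\nu_l$ have uniformly bounded supports and total variations. Fix intervals $V_l=[t_l-s_l,t_l+s_l]$ with $0<s_l=o(L_l)$. Let $\mathcal N$ consist of the $(f_l)\in\mathcal A$ for which $\sup_{V_l}|f_l|$ is negligible. This is a proper ideal. We claim that it is prime.

Suppose $|f_lg_l|\le e^{-2\alpha L_l}$ on $V_l$ for most $l$. Then one of the two sequences, say $f_l$, is at most $e^{-\alpha L_l}$ in modulus on at least half of $V_l$ for most $l$. Let $B$ bound the supports and total variations of its measures. The Taylor polynomial of $f_l$ at $t_l$ of degree $N=\lfloor\alpha L_l/5\rfloor$ has error on $V_l$ at most

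$$B\Big(\frac{eBs_l}{N+1}\Big)^{N+1}\le e^{-\alpha L_l}$$

for large $l$, because $s_l/(N+1)\to0$. Since $8^N\le e^{\alpha L_l/2}$, the Remez inequality gives $\sup_{V_l}|f_l|\le3e^{-\alpha L_l/2}$ for most $l$. This proves the claim.

Thus $\mathcal A/\mathcal N$ is an integral domain containing $\mathbb C$. If $|t_l|\le e^{o(L_l)}$, then (6) gives

$$\prod_{j\in S_x}\psi_j=\prod_{j\in S_x}\psi'_j\quad\text{in }\mathcal A/\mathcal N,\text{ for every }x.\tag{7}$$

*An $I$-block.* For a block $T$, take $t_l=\boldsymbol\omega_I^\top\boldsymbol v_T$, and let $s_l$ be a sufficiently large constant times $L_l/l$. Then (7) holds, and $\sigma_j\boldsymbol\omega^\top H_j\in V_l$ for all $j\in T$.

Suppose first that $\psi_j$ or $\psi_j'$ is zero in the quotient for some $j\in T$. By (a), $j\in S_x\subseteq T$ for some $x$. By (7) and primality, both models then have a factor in $T$ that is zero in the quotient. Since the modulus of a characteristic function is even, both products over $T$ are negligible.

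Otherwise, put $r_j:=\psi'_j/\psi_j$ for $j\in T$, a nonzero element of the field of fractions. By (7), $\prod_jr_j^{h_j}=1$ for every $\boldsymbol h\in\mathcal L_{\mathbb Z}(T)$.

Let $A\subseteq T$ be a class. All the vectors in (b) have integer entries, so a positive integer multiple of $\mathbf 1_A$ lies in $\mathcal L_{\mathbb Z}(T)$. Hence $\theta_A:=\prod_{j\in A}r_j$ solves $\theta^q=1$ for some $q\ge1$. This equation already has $q$ distinct solutions in $\mathbb C$, so $\theta_A$ is a complex root of unity.

It follows that $\prod_A\psi'_j-\theta_A\prod_A\psi_j\in\mathcal N$. Let $\sigma_A$ be the common sign on $A$. Evaluate at the point $\sigma_A\boldsymbol\omega^\top H_j\in V_l$, which is common to all $j\in A$, and conjugate if $\sigma_A=-1$. Up to a negligible error,

$$\prod_{j\in A}\psi'_j(\boldsymbol\omega^\top H_j)=\theta_A^{\sigma_A}\prod_{j\in A}\psi_j(\boldsymbol\omega^\top H_j).$$

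By (a), $\prod_{A\subseteq T}\theta_A^{\sigma_A}=\prod_{j\in T}r_j^{\sigma_j}=1$. So the two products over $T$ differ negligibly.

*A class in no $I$-block.* Take $t_l=0$ and $s_l$ as before. Then $\boldsymbol\omega^\top H_j\in V_l$ for every $j$ in such a class $A$. No $\psi_j$ or $\psi'_j$ is zero in the quotient, because each equals one at the origin. We may therefore use (7) for all rows. Since $\emptyset$ is visible, $\theta_A$ is again a root of unity, and evaluation at the origin gives $\theta_A=1$. So the two products over $A$ differ negligibly, which completes the contradiction. □

The last two lemmas serve the lower bounds.

**Lemma 4** (Moving components between factors). *Let $\boldsymbol h\in\mathbb Z^J$ satisfy $\boldsymbol h^\top\mathbf 1_A\ne0$ for some class $A$. There are probability measures $\nu_j,\nu'_j$ on $[-1/4,1/4]$, both equal to $\delta_0$ when $h_j=0$, such that:*

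*(i): $\prod_{j\in S_x}\mathcal F\nu_j=\prod_{j\in S_x}\mathcal F\nu'_j$ whenever $\boldsymbol h^\top\boldsymbol m_x=0$.*

*(ii): $\prod_j\mathcal F\nu_j(\boldsymbol\zeta^\top H_j)\ne\prod_j\mathcal F\nu'_j(\boldsymbol\zeta^\top H_j)$ for some arbitrarily small $\boldsymbol\zeta\in\mathbb R^d$.*

*Proof.* Each cumulant of a Bernoulli($p$) law is $p+O(p^2)$ as $p\to0$. So there is a scaled Bernoulli law $\gamma$, with arbitrarily small support around zero, whose cumulants $c_1,\dots,c_J$ are nonzero. Let $\nu_j$ and $\nu_j'$ be its convolution powers of orders $\max(-h_j,0)$ and $\max(h_j,0)$. Then (i) holds.

Choose $\boldsymbol\zeta_0$ so that the values $y_A:=\boldsymbol\zeta_0^\top H_j$, $j\in A$, are nonzero and distinct across classes. If equality held in (ii) at $t\boldsymbol\zeta_0$ for all small $t$, then comparing cumulants would give

$$c_q\sum_A(\boldsymbol h^\top\mathbf 1_A)\,y_A^q=0,\qquad q=1,\dots,J.$$

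By the Vandermonde determinant, every $\boldsymbol h^\top\mathbf 1_A$ would vanish, a contradiction. □

**Lemma 5** (Enforcing Assumption 2). *Every density is an $L^1$-limit of densities with nonvanishing characteristic functions. If it is supported in $[-1,1]$ and bounded by a constant below $\Lambda$, the approximants can be taken supported in $[-1,1]$ and bounded by $\Lambda$.*

*Proof.* By truncation, assume that the density $q$ has compact support. Then $\mathcal Fq$ is entire and has countably many zeros. The density proportional to $e^{\theta u}q(u)$ has characteristic function $\mathcal Fq(t-\mathrm i\theta)/\mathcal Fq(-\mathrm i\theta)$. This has no real zero for all but countably many $\theta$. Let $\theta\to0$ through such values. □

## B PROOFS

### Proof of Proposition 1

The empty set is visible because $M$ is invertible.

(i) The only block of $Y_x-Y_{x'}$ is $T=S_x\triangle S_{x'}$, with sign vector $\boldsymbol m_x-\boldsymbol m_{x'}$. If $S_x$ and $S_{x'}$ are disjoint, then $x,x'\in R(T)$ and this vector is stable. Otherwise $x\notin R(T)$, and linear independence of the rows gives

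$$\boldsymbol m_x-\boldsymbol m_{x'}\notin\mathcal L_{\mathbb R}(S_x\triangle S_{x'}).\tag{8}$$

(ii) By (8), condition (a) fails for a single row.

(iii) The classes are singletons. The only $\{x\}$-block is $S_x$, which satisfies (a). It satisfies (b) exactly when the independent rows in $R(S_x)$ span $\mathbb R^{S_x}$, that is, when $|R(S_x)|=|S_x|$.

If $M$ is a permutation matrix, every set is visible. Otherwise two levels $x,x'$ share a factor. If $\{x,x'\}$ were visible, then (a) for the nonempty blocks among $S_x\setminus S_{x'}$ and $S_{x'}\setminus S_x$ would contradict (8). □

### Proof of Proposition 2

(i) The last condition gives $\Sigma=\mathbb R^J$. By Lemma 1(i), it implies the first, the first implies the second, and the second implies the third.

Assume the third. Call $S_x$ *minimal* if it contains no other $S_{x'}$. We prove by induction on $|V|$ that, for each set $V$ of factors, the minimal sets inside $V$ are disjoint and every $S_x\subseteq V$ is a union of them.

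Let distinct $S_x,S_{x'}\subseteq V$ intersect. Then $T=S_x\triangle S_{x'}$ is a proper subset of $V$. By induction, $\mathcal L_{\mathbb Z}(T)$ is spanned by indicators of disjoint minimal sets. It contains $\boldsymbol m_x-\boldsymbol m_{x'}$, so $S_x\setminus S_{x'}$ is a union of minimal sets. If $S_x$ and $S_{x'}$ were both minimal, this difference would be a nonempty proper subset of $S_x$, which is impossible. If $S_x$ is not minimal, choosing a minimal $S_{x'}\subset S_x$ shows that $S_x$ is a union of minimal sets. This completes the induction.

Every factor now lies in a minimal set, since its column is nonzero. Two factors in the same minimal set would have equal columns. Hence the minimal sets are singletons.

(ii) Use factors $0,\dots,k$ and levels with factor sets $\{i\}$ and $\{0,i\}$ for $1\le i\le k$. Then $M$ has full column rank, so we can choose $C$ with $Z_i=\text{const}+\sum_{j\ne i}U_j$ for $1\le i\le k$.

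Every $T\neq\{0\}$ has $\mathcal L_{\mathbb Z}(T)=\mathbb Z^T$. For a nonempty proper $I\subset[k]$, the block of factor $0$ contains every $i\in[k]\setminus I$, so $I$ is visible. For $I=[k]$, the set $\{0\}$ is a block and violates (a). □

### Proof of Theorem 1

(i) If $\boldsymbol e^\top M=\mathbf 0$, then $\sum_xe_x\log\varphi_x(t)=\mathrm it\,\boldsymbol e^\top\boldsymbol\mu$ near zero. Equal marginals therefore place $\boldsymbol\mu'-\boldsymbol\mu$ in the column space of $M$. After translating $\boldsymbol U'$, we may assume $\boldsymbol\mu'=\boldsymbol\mu$.

By Lemma 2, $\prod_j\psi_j(\sigma_jt)$ is the same in both models for every stable $\boldsymbol\sigma$. Multiplying over the level sets of $|\xi_j|$ shows that the joint factor densities $p,p'$ satisfy $\mathcal Fp=\mathcal Fp'$ on $\Sigma$. Spectral synthesis gives $\int G(p-p')=0$.

(ii) Take $\boldsymbol\xi\in\operatorname{sp}(G)\setminus\Sigma$ and a level $r>0$ whose sign vector $\boldsymbol\sigma$, with support $T$, is not stable. Put $z_j=1/2$ for all $j$, and $z'_j=1/2$ for $j\notin T$. Define $z_j'$ on $T$ as follows.

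- If $\boldsymbol\sigma\notin\mathcal L_{\mathbb Z}(T)$, take a homomorphism $\chi$ from $\mathbb Z^J$ to the unit circle that is trivial on $\mathcal L_{\mathbb Z}(T)$ and has $\chi(\boldsymbol\sigma)\ne1$. Put $z'_j=\chi(\mathbf 1_{\{j\}})/2$.
- Otherwise, take a small real $\boldsymbol h$ supported on $T$, orthogonal to $\mathcal L_{\mathbb R}(T)$, with $\boldsymbol h^\top\mathbf 1_T\ne0$. Put $z'_j=e^{h_j}/2$.

In both cases, $\prod_{S_x}z_j=\prod_{S_x}z'_j$ for $x\in R(T)$. The products over $T$, with the terms having $\sigma_j=-1$ conjugated, differ.

Let $2\delta$ be the smallest gap between distinct points of $\{0,\pm\xi_0,\dots,\pm\xi_{J-1}\}$. Let $w$ be a density with $\mathcal Fw$ supported in $(-\delta,\delta)$. Define

$$q_j(u):=w(u)\big[1+\operatorname{Re}(z_je^{-\mathrm i|\xi_j|u})\big]$$

if $\xi_j\ne0$, and $q_j:=w$ otherwise. Define $q'_j$ likewise. These are densities.

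Each $\mathcal Fq_j$ is a combination of translates of $\mathcal Fw$ centered at $0$ and $\pm\xi_j$, and translates with different centers have disjoint supports. The two models differ only at the centers $\pm r$. These centers survive in $\prod_{S_x}\mathcal Fq_j$ only if $S_x\subseteq T$, and then the coefficients agree. Hence the marginals agree, whereas $\mathcal Fp(\boldsymbol\xi)\ne\mathcal Fp'(\boldsymbol\xi)$.

Since $\boldsymbol\xi\in\operatorname{sp}(G)$, some $\boldsymbol s$ has $\int G(\cdot+\boldsymbol s)(p-p')\ne0$. Translating the factors of both models by $\boldsymbol s$ proves the first claim.

For each $n$, Lemma 5 supplies two models satisfying Assumption 2 whose data laws are within total variation distance $1/n$ and whose query values retain half of this gap. This excludes uniform consistency. □

### Proof of Theorem 2: upper bounds

*Reduction to two nearby models.* Each $Y_x$ lies within distance $J$ of $\mu_x$. The empirical marginals therefore satisfy

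$$\mathbb E\|\widehat F_x-F_x\|_{L^2}^2\le\frac J{2n},\qquad\mathbb E|\widehat\varphi_x(t)-\varphi_x(t)|\le\frac{\min(1,J|t|)}{\sqrt n}.$$

We also always have $\|\widehat F_x-F_x\|_{L^2}^2\le2J$ and $|\widehat\varphi_x(t)-\varphi_x(t)|\le2\min(1,J|t|)$. By the triangle inequality, $\rho:=\rho_n(\widehat P,P)$ satisfies $\mathbb E\rho\lesssim n^{-1/2}$ and $\rho\lesssim1$.

Use primes for $\widehat P$. Any gap between the intervals $[\mu_x-J,\mu_x+J]$ and $[\mu'_x-J,\mu'_x+J]$ has length at most $\rho^2$. Hence $|\boldsymbol\mu-\boldsymbol\mu'|\lesssim1$, and Cauchy–Schwarz gives $W_1(Y_x,Y'_x)\lesssim\rho$. After a common translation, $\boldsymbol Z$ and $\boldsymbol Z'$ lie in $[-B,B]^d$ with $B\lesssim1$. Both losses are thus bounded, which settles $k=0$.

*Infinite depth.* By Lemma 1, each $[d]$-block $T$ has a contrast $D_T=\boldsymbol b_T^\top\boldsymbol Y$ as in (4). These contrasts are independent and have densities at most $\Lambda$. Since $H=\sum_T\boldsymbol v_T\boldsymbol\sigma_T^\top$, the matrix $E:=C-\sum_T\boldsymbol v_T\boldsymbol b_T^\top$ satisfies $EM=0$. Hence

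$$\boldsymbol Z=E\,\mathbb E[\boldsymbol Y]+\sum_T\boldsymbol v_TD_T.\tag{9}$$

The constant terms of the two models differ by $O(\rho)$.

Plancherel's identity reads $2\pi\|F-F'\|_{L^2}^2=\int|\phi-\phi'|^2t^{-2}dt$. With Lemma 2, it shows that the distribution functions of $D_T$ and $D_T'$ are $O(\rho)$ apart in $L^2$. Both variables lie in a common interval of bounded length, so $W_1(D_T,D'_T)\lesssim\rho$. By (9), $W_1(\boldsymbol Z,\boldsymbol Z')\lesssim\rho$.

Lemma 2 and the smoothing inequality give $d_\infty(D_T,D'_T)\lesssim\rho\log n+1/n$. Replace the $D_T$ in (9) one at a time. A line meets an orthant in an interval, so each replacement changes an orthant probability by at most $2d_\infty(D_T,D'_T)$. Changing the constant term costs $O(\rho)$, because each $Z_i$ has bounded density. Taking expectations proves the upper bounds in (iii).

*Finite positive depth.* Put $\varepsilon=n^{-1/4}$. By Markov's inequality, $\max_xW_1(Y_x,Y'_x)\le\varepsilon$ outside an event of probability $O(n^{-1/4})$, which we may ignore.

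Choose $c$ so that Lemma 3 holds for all visible sets, and put $s=c\log(1/\varepsilon)$ and $s^+=\varepsilon^{-c}$. Fix a Schwartz probability density $Q$ with $\mathcal FQ$ supported in $[-1,1]$, and let $Q_s(u):=sQ(su)$.

Given $\boldsymbol y$, let $f_i$ be the indicator of $(-\infty,y_i]\cap[-B,B]$. Put $f_i^-:=f_i*Q_s$ and $f_i^+:=f_i*Q_{s^+}$. These functions take values in $[0,1]$, and

$$\|f_i-f_i^-\|_{L^1}\lesssim1/s,\qquad\|f_i-f_i^+\|_{L^1}\lesssim1/s^+,\qquad\|\mathcal Ff_i^\pm\|_{L^1}\lesssim\log s^+=s.$$

The last bound uses $|\mathcal Ff_i(t)|\le\min(2B,2/|t|)$. Each $Z_i$ has bounded density, so $\mathbb P(\boldsymbol Z\le\boldsymbol y)=\mathbb E\prod_if_i^+(Z_i)+O(1/s^+)$ in both models. Now expand

$$\prod_if_i^+=\sum_{I\subseteq[d]}\ \prod_{i\in I}(f_i^+-f_i^-)\prod_{i\notin I}f_i^-.\tag{10}$$

If $I$ is visible, the Fourier transform of its term is supported in the region of Lemma 3 and has $L^1$ norm $O(s^d)$. Its expectations under the two models differ by $O(\varepsilon^cs^d)$.

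If $I$ is not visible, Lemma 1(ii) gives $k$ independent rows in $I$. The corresponding coordinates of $\boldsymbol Z$ have a bounded joint density. Indeed, one may choose $k$ factors that give an invertible submatrix and condition on the others. The term for $I$ therefore has expectation $O(s^{-k})$ under each model.

Summing (10) gives $d_\infty(\boldsymbol Z,\boldsymbol Z')\lesssim s^{-k}\asymp(\log n)^{-k}$.

For $W_1$, take a 1-Lipschitz function. After subtracting a constant and applying a cutoff outside $[-B,B]^d$, its Lipschitz constant and $L^1$ norm are $O(1)$. Convolution with $Q_s^{\otimes d}$ changes it uniformly by $O(1/s)$. By Lemma 3 with $I=\emptyset$, the expectations of the smoothed function differ by $O(s^d\varepsilon^c)$. Hence $W_1(\boldsymbol Z,\boldsymbol Z')\lesssim1/\log n$. □

### Proof of Theorem 2: lower bounds

Let $w_0$ and $w_1$ be the uniform densities on $[-1/2,1/2]$ and $[-1/4,1/4]$. Take $\boldsymbol\mu=\boldsymbol\mu'=\mathbf 0$ until the last step.

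*Depth zero.* There is an integer vector $\boldsymbol h$ with $M\boldsymbol h=\mathbf 0$ and $\boldsymbol h^\top\mathbf 1_A\ne0$ for some class $A$. Use the factor densities $w_0*\nu_j$ and $w_0*\nu'_j$ from Lemma 4. The marginals agree. The laws of $\boldsymbol Z$ differ, because $\mathcal Fw_0\neq0$ near zero.

*Infinite depth.* Let all factors be uniform on $[-1,1]$. In the second model, give one factor with $H_j\ne\mathbf 0$ the density $(1+cu/\sqrt n)/2$. Its chi-square divergence from the uniform law is $c^2/(3n)$, so the data laws are within total variation distance $1/4$ for small $c$. The mean of some bounded coordinate $Z_i$ changes by order $n^{-1/2}$. Both distances are therefore $\gtrsim n^{-1/2}$, and Le Cam's bound applies.

*Finite positive depth.* Hiding an oscillation at frequencies that another summand suppresses is standard in deconvolution (Carroll & Hall, 1988; Fan, 1991). Here we must also make the changes cancel at every level in $R(T)$, where nothing suppresses them.

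**Step 1: frequencies and envelopes.** Take a set $I$ of size $k$ that is not visible, and an $I$-block $T$ violating (a) or (b). Choose $\boldsymbol\omega$ supported on $I$, outside finitely many hyperplanes, and rescale it so that $\boldsymbol\xi:=H^\top\boldsymbol\omega$ satisfies

$$\xi_j=\sigma_j\quad(j\in T),\qquad|\xi_j|\ne1\quad(j\notin T).$$

For $j\notin T$, put $\nu_j=\nu'_j=\delta_0$. On $T$, proceed as follows.

- If (a) fails, take $\chi$ as in the proof of Theorem 1. Put $\nu_j=\delta_0$, $\nu'_j=\chi(\mathbf 1_{\{j\}})\delta_0$, and $\boldsymbol\zeta=\mathbf 0$.
- Otherwise (b) fails for some class $A$. Take an integer $\boldsymbol h$ supported on $T$, orthogonal to $\mathcal L_{\mathbb R}(T)$, with $\boldsymbol h^\top\mathbf 1_A\ne0$. Take $\nu_j,\nu'_j,\boldsymbol\zeta$ from Lemma 4, with $|\boldsymbol\zeta^\top H_j|\le1$ for all $j$.

Let $\widetilde\nu_j$ be the complex conjugate of $\nu_j$ if $\xi_j<0$, and $\nu_j$ otherwise. In both cases,

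$$\prod_{j\in S_x}\mathcal F\nu_j=\prod_{j\in S_x}\mathcal F\nu'_j\quad\text{for all }x\in R(T),\tag{11}$$

$$\prod_j\mathcal F\widetilde\nu_j(\boldsymbol\zeta^\top H_j)\ne\prod_j\mathcal F\widetilde\nu'_j(\boldsymbol\zeta^\top H_j).\tag{12}$$

None of these choices depends on $n$.

**Step 2: densities.** Put $N=\lceil2\log n\rceil$, and let $\beta$ be the $N$-fold convolution of the uniform law on $[-1/(2N),1/(2N)]$. Then $|\mathcal F\beta(t)|\le e^{-N}$ for $|t|\ge2eN$. Also $\mathcal F\beta(t)\to1$ for each fixed $t$ as $N\to\infty$.

Let $2\delta$ be the smallest gap between distinct points of $\{0,\pm\xi_0,\dots,\pm\xi_{J-1}\}$, and put $\tau:=2eN/\delta\asymp\log n$. Define

$$q_j(u):=(w_0*\beta)(u)+\tfrac12\,\mathbb I\{\xi_j\ne0\}\operatorname{Re}\big[(w_1*\beta*\nu_j)(u)\,e^{-\mathrm i\tau|\xi_j|u}\big],$$

and define $q'_j$ with $\nu'_j$. Since $|w_1*\nu_j|\le2w_0$, the function $q_j$ takes values in $[0,2]$ and is supported in $[-1,1]$.

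The transform $\mathcal Fq_j$ is a sum of at most three pieces, centered at $0$ and $\pm\tau\xi_j$. A piece centered at $t_0$ is bounded by

$$|\mathcal F\beta(t-t_0)|\min(1,4/|t-t_0|).\tag{13}$$

In particular, $\int q_j=1+O(e^{-N})$. The same holds for $q_j'$. After normalization we obtain two models in $\mathcal P$ for large $n$.

**Step 3: the marginals are close.** Expand $\prod_{j\in S_x}\mathcal Fq_j$ into products of pieces.

Consider a product whose pieces all have the same center. If the center is not $\pm\tau$, these pieces are identical in the two models. If it is $\pm\tau$, then $S_x\subseteq T$, and the products agree by (11) or by the same identity for the conjugate measures.

Every other product contains two pieces whose centers are at least $4eN$ apart. At each $t$, one of these two centers is at distance at least $2eN$. By (13) and Cauchy–Schwarz, the product has $L^1$ norm $O(e^{-N})$.

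By Fourier inversion, the densities of $Y_x$ and $Y'_x$ differ uniformly by $O(e^{-N})$, also after normalization. Their supports are bounded. The data laws are therefore within total variation distance $O(ne^{-N})=O(1/n)$.

**Step 4: the targets are separated.** Put $\boldsymbol\omega^*:=\tau\boldsymbol\omega+\boldsymbol\zeta$. As $n\to\infty$,

$$\mathcal Fq_j(\boldsymbol\omega^{*\top}H_j)\longrightarrow\begin{cases}\mathcal Fw_0(\boldsymbol\zeta^\top H_j),&\xi_j=0,\\[2pt] \tfrac14\,\mathcal Fw_1(\boldsymbol\zeta^\top H_j)\,\mathcal F\widetilde\nu_j(\boldsymbol\zeta^\top H_j),&\xi_j\ne0.\end{cases}$$

The values of $\mathcal Fw_0$ and $\mathcal Fw_1$ here are nonzero. By (12), for large $n$,

$$\big|\mathbb Ee^{\mathrm i\boldsymbol\omega^{*\top}\boldsymbol Z}-\mathbb Ee^{\mathrm i\boldsymbol\omega^{*\top}\boldsymbol Z'}\big|\gtrsim1.\tag{14}$$

The exponential is $O(\tau)$-Lipschitz, so $W_1(\boldsymbol Z,\boldsymbol Z')\gtrsim1/\tau$.

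Both vectors lie in a fixed cube $[-B,B]^d$. For $|z|\le B$,

$$e^{\mathrm itz}=e^{\mathrm itB}\,\mathbb I\{z\le B\}-\int_{-B}^B\mathrm it\,e^{\mathrm ity}\,\mathbb I\{z\le y\}\,dy.$$

Multiplying these identities over the coordinates bounds the left side of (14) by

$$d_\infty(\boldsymbol Z,\boldsymbol Z')\prod_i(1+2B|\omega_i^*|).$$

Only the $k$ coordinates in $I$ can grow with $\tau$. Hence $d_\infty(\boldsymbol Z,\boldsymbol Z')\gtrsim\tau^{-k}$, and Le Cam's bound proves the lower bounds in (ii).

*The remaining statements.* In each construction, apply Lemma 5 for fixed $n$. This enforces Assumption 2 while changing the data laws and the targets arbitrarily little.

If $C$ has full row rank, choose $\boldsymbol y^*$ at which the two distribution functions differ by at least half their uniform distance. Give both models an intercept with $C\boldsymbol\mu=\boldsymbol y-\boldsymbol y^*$. This moves the gap to $\boldsymbol y$ and preserves the distance between the data laws. □

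### Proof of Theorem 3

We have $\mathbb Ef(D)=\int\phi\,d\lambda$ and $\mathbb E|\widehat\varphi_x(t)-\varphi_x(t)|^2\le1/n$. Lemma 2 and Minkowski's inequality give the error bound.

Under Assumption 2, define

$$\ell_n(t):=\phi(t)\sum_{x\in R(T)}(a_x\operatorname{Re}+\mathrm ib_x\operatorname{Im})\Big(\frac{\widehat\varphi_x(t)}{\varphi_x(t)}-1\Big).$$

Fix $t\ne0$. The factors have densities, so $|\psi_j(t)|<1$. Hence $|\varphi_x(t)|>|\phi(t)|$ unless $S_x=T$. In that exceptional case, our choice of coefficients makes the first entry of the minimum in (4) equal to $|z_x|$. So the minimum equals its first entry near $\boldsymbol\varphi(t)$, and $\Phi$ is differentiable there. By the delta method,

$$e_n(t):=\sqrt n\,\{\Phi(\widehat{\boldsymbol\varphi}(t))-\phi(t)-\ell_n(t)\}\xrightarrow{p}0.$$

Also $e_n(0)=0$.

Lemma 2 and $|\phi|\le|\varphi_x|$ give $|e_n(t)|\le7\sqrt n\sum_x\kappa_x|\widehat\varphi_x(t)-\varphi_x(t)|$. Thus $\mathbb E|e_n(t)|^2$ is bounded uniformly in $n$ and $t$. Uniform integrability and dominated convergence yield $\mathbb E\int|e_n|\,d|\lambda|\to0$.

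Finally, $\operatorname{Re}\int\ell_n\,d\lambda$ is a sum of independent sample averages of centered variables, one for each $x\in R(T)$. The variables for level $x$ are bounded by $2\kappa_x\|\lambda\|$. The central limit theorem completes the proof. □
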